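# A short proof of a corrected risk bound for wavelet shrinkage in natural exponential families with quadratic variance functions

Claude

*Autonomous unpublished manuscript*

## Summary

Antoniadis & Sapatinas (2001) bound the difference between the minimum estimated risk and the minimum risk over a class of diagonal wavelet shrinkers. We show that their bound, whose constant is meant to be independent of the signal, is false for binomial data and the Haar wavelet. We give a short, self-contained proof that it holds for all six families and for bounded, compactly supported wavelets once one term is multiplied by a factor of order at most $(\log n)^{1/2}$. This order cannot be improved in general. The same proof gives the original bound for Gaussian data and, with a constant depending on the mean function, for any fixed Hölder continuous mean. For Haar or Hölder continuous wavelets, a supplementary argument gives the original bound for the four other non-binomial families, with a constant depending only on the wavelet and the shape parameter.

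*Some key words:* Covering number; Modulation estimator; Natural exponential family; Symmetrisation; Unbiased risk estimation; Wavelet shrinkage.

## 1. Introduction

A modulation estimator multiplies each empirical coefficient of a signal by a number in $[0,1]$, the multipliers being chosen from a class $\mathscr H$ to minimise an estimate $\hat\rho$ of the risk $\rho$. Beran & Dümbgen (1998) analysed such estimators for independent errors with equal variances. Antoniadis & Sapatinas (2001) carried the method over to wavelet coefficients of data from the six families of Morris (1982). Their main result, Proposition 1 of their paper, asserts in the notation of § 2 that

$$
E|\hat\rho(\hat h)-\rho(\tilde h)|\leqslant C\left[J(\mathscr H)\frac{\sqrt{E\,\mathrm{ave}(\varepsilon^4)}+\sqrt{\mathrm{ave}(\sigma^2\theta^2)}}{\sqrt n}+E|\mathrm{ave}(\hat\sigma^2-\sigma^2)|\right],\tag{1}
$$

where $C$ does not depend on $n$, $\theta$, $\sigma^2$ or $\mathscr H$.

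Theirs is the only argument for (1) that we know. It splits the error into three parts, passes to a class of products of modulators, and invokes two lemmas of Beran & Dümbgen (1998). The underlying maximal inequality concerns independent summands, and its extension to dependent ones is asserted without proof. This gap cannot be filled in general, because (1) is false for binomial data.

We therefore do not prove (1) in its stated generality. We prove

$$
E\sup_{h\in\mathscr H}|\hat\rho(h)-\rho(h)|\leqslant CJ(\mathscr H)\frac{\sqrt{E\,\mathrm{ave}(\varepsilon^4)}+\Lambda\sqrt{\mathrm{ave}(\sigma^2\theta^2)}}{\sqrt n}\tag{2}
$$

with $\Lambda\leqslant(1+\log n)^{1/2}$ and $C$ depending only on the wavelet, which is assumed bounded and compactly supported. Since $|\min\hat\rho-\min\rho|\leqslant\sup|\hat\rho-\rho|$, inequality (2) with $\Lambda=1$ implies (1), even without its last term.

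The proof rests on the fact that $\hat\rho$ is quadratic in independent variables. The difference between its values at two independent samples is then exactly a sum with independent random signs, so no limit theory for dependent coefficients is needed.

Chaining is due to Dudley (1967), and its combination with symmetrisation and uniform covering numbers is standard (Pollard, 1990). Passing to the sum and difference of two copies is familiar from the decoupling of Gaussian quadratic forms (de la Peña & Giné, 1999). Measuring dependence by the number of functions in which each variable occurs is the read-$k$ condition of Gavinsky et al. (2015). Correlated wavelet coefficients were treated level by level by Johnstone & Silverman (1997).

In § 2, we fix the notation. In § 3, we prove (2) from first principles, and obtain $\Lambda=1$ for Gaussian data and, with $C$ depending on the mean function, for a fixed Hölder mean. In § 4, we give the counterexample and remove $\Lambda$ uniformly in the signal for the other four families, for Haar or Hölder wavelets and a fixed shape parameter. This last argument is longer and quotes three classical theorems, none of which is used in § 3.

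## 2. Background material

### 2·1. *The discrete wavelet transform*

Let $n=2^m$ and $T=\{1,\ldots,n\}$. Let $W=(w_{tl})$ be the orthogonal matrix of the periodised transform generated by a bounded, compactly supported scaling function $\phi$ and wavelet $\psi$. For $j_0\leqslant j<m$, let $T_j$ index the rows at level $j$, with the scaling rows included in $T_{j_0}$. Thus $|T_j|\leqslant2^{j+1}$. Put $n_t=n2^{-j}$ for $t\in T_j$. Unless otherwise stated, $C$ denotes a constant that depends only on the wavelet and may change from line to line.

The entry $w_{tl}$ is the inner product of a basis function at level $j$, whose supremum norm is at most $C2^{j/2}$, with $\phi^{\mathrm{per}}_{ml}$, whose $L^1$ norm is at most $Cn^{-1/2}$. Hence $|w_{tl}|\leqslant Cn_t^{-1/2}$.

Row $t$ vanishes outside a cyclic interval $I_t$ of at most $Cn_t$ points. The wavelet rows of one level are translates of each other by multiples of $n_t$, as are the scaling rows. Each column therefore has at most $C$ nonzero entries per level, and $\sum_t|w_{tl}|\leqslant C$. It follows that

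$$
\sum_{t\in T_j}w_{tl}^2\leqslant C\frac{2^j}{n},\qquad \sum_{t\in T}w_{tl}^4\geqslant\frac1C,\tag{3}
$$

the latter by Hölder's inequality, $1=\sum_tw_{tl}^2\leqslant(\sum_t|w_{tl}|)^{2/3}(\sum_tw_{tl}^4)^{1/3}$.

### 2·2. *The model and the estimated risk*

The observations $Y_1,\ldots,Y_n$ are independent, with means $\mu_l$ and variances $V(\mu_l)=v_0+v_1\mu_l+v_2\mu_l^2$. They come from the Gaussian, Poisson, gamma, binomial, negative binomial or generalised hyperbolic secant family. Following Antoniadis & Sapatinas (2001), write $Y=Z_1+\cdots+Z_p$ with $p\geqslant2$, where all the components $Z_{kl}$ are independent and $Z_{1l},\ldots,Z_{pl}$ are identically distributed. Set

$$
\theta=W\mu,\quad\hat\theta=WY,\quad\varepsilon=\hat\theta-\theta,\quad\sigma_t^2=E\varepsilon_t^2,\quad
\hat\sigma_t^2=\frac p{p-1}\sum_{k=1}^p\{(WZ_k)_t-\hat\theta_t/p\}^2 .
$$

Operations on vectors are componentwise, and $\mathrm{ave}(g)=n^{-1}\sum_tg_t$. For $h\in[0,1]^T$, the risk of $h\hat\theta$ and its unbiased estimator are

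$$
\rho(h)=\mathrm{ave}\{(1-h)^2\theta^2+h^2\sigma^2\},\qquad
\hat\rho(h)=\mathrm{ave}\{(1-h)^2\hat\theta^2+(2h-1)\hat\sigma^2\}.
$$

Let $\mathscr H\subset[0,1]^T$ be closed and contain $0$, and let $\tilde h$ and $\hat h$ minimise $\rho$ and $\hat\rho$ over $\mathscr H$.

For a probability $Q$ on $T$, put $\|g\|_Q^2=\sum_tQ_tg_t^2$. Let $N(x)$ be the supremum over $Q$ of the size of a smallest $x$-net in $(\mathscr H,\|\cdot\|_Q)$. Antoniadis & Sapatinas do not write out their functional of $N$, and we take the usual entropy integral

$$
J=J(\mathscr H)=\int_0^1\{1+\log N(x)\}^{1/2}\,dx .
$$

Omitting the $1$ changes $J$ by at most an absolute factor if some $h\in\mathscr H$ has an entry of at least $\frac12$. It cannot always be omitted, since (1) would then fail for $\mathscr H=\{0\}$ and Gaussian data with large $\theta$.

## 3. Uniform convergence of the estimated risk

### 3·1. *A maximal inequality for quadratic statistics*

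Let $f:[0,1]\to[-1,1]$ have Lipschitz constant at most $2$, and let $\xi$ denote a vector of independent symmetric signs. The first lemma is Dudley's bound, proved here for completeness.

**Lemma 1.** *If a fixed matrix $A$ and a probability $Q$ satisfy $\|Ag\|_2\leqslant R\|g\|_Q$ for all $g\in\mathbb R^T$, then $E\sup_{h\in\mathscr H}|\xi^{\mathrm T}Af(h)|\leqslant25RJ$.*

*Proof.* For $K$ vectors $y$ of length at most $L$, the bound $E\exp(s\xi^{\mathrm T}y)\leqslant\exp(s^2L^2/2)$ and Jensen's inequality give $E\max|\xi^{\mathrm T}y|\leqslant L\{2\log(2K)\}^{1/2}$.

Put $\pi_0h=0$, and for $k\geqslant1$ let $\pi_kh$ be a point nearest to $h$ in a smallest $2^{-k}$-net. Then

$$
Af(h)=Af(0)+\sum_{k\geqslant1}A\{f(\pi_kh)-f(\pi_{k-1}h)\}.
$$

The $k$th summand has length at most $6R2^{-k}$ and takes at most $N(2^{-k})^2$ values. The expectation is therefore at most $R+12R\sum_k2^{-k}\{1+\log N(2^{-k})\}^{1/2}\leqslant25RJ$. □

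For $U\subset T$ and random variables $F_t$, define

$$
\Delta_U(F)=E\sup_{h\in\mathscr H}\Big|\sum_{t\in U}f(h_t)(F_t-EF_t)\Big| .
$$

**Lemma 2.** *Let the $F_t$, for $t\in U$, be polynomials of degree at most two in independent variables $X_i$ with finite fourth moments. If each $X_i$ occurs in at most $\lambda$ of them, then, for an absolute constant $C$,*

$$
\Delta_U(F)\leqslant C\min\big(J\sqrt\lambda,\sqrt{|U|}\big)\Big(\sum_{t\in U}\operatorname{var}F_t\Big)^{1/2}.
$$

*Proof.* The bound with $\sqrt{|U|}$ is the Cauchy–Schwarz inequality. For the other, take an independent copy $X'$ of $X$, and put $M=(X+X')/2$ and $D=X-X'$. Because $F_t$ is quadratic,

$$
F_t(X)-F_t(X')=\sum_iA_{it},\qquad A_{it}=D_i\,\partial_iF_t(M).
$$

Set $A_{it}=0$ for $t\notin U$. Exchanging $X_i$ and $X_i'$ fixes $M$ and changes the sign of row $i$ of $A$ only. Thus $A$ has the same distribution as $(\xi_iA_{it})$, with $\xi$ independent of $A$. By Jensen's inequality,

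$$
\Delta_U(F)\leqslant E\sup_{h\in\mathscr H}|\xi^{\mathrm T}Af(h)| .\tag{4}
$$

Each row of $A$ has at most $\lambda$ nonzero entries, so $\|Ag\|_2^2\leqslant\lambda\sum_tg_t^2\sum_iA_{it}^2$. Conditionally on $A$, Lemma 1 applies with $R^2=\lambda\sum_{t,i}A_{it}^2$. Finally,

$$
E\sum_iA_{it}^2=E\Big(\sum_i\xi_iA_{it}\Big)^2=E\{F_t(X)-F_t(X')\}^2=2\operatorname{var}F_t,
$$

so that $ER\leqslant(2\lambda\sum_{t\in U}\operatorname{var}F_t)^{1/2}$. □

### 3·2. *The risk bound*

**Proposition 1.** *In the setting of § 2, the following statements hold.*

(i) *For all six families, (2) holds with $\Lambda=\{1+\log_+(n/J^2)\}^{1/2}$ and $C$ depending only on the wavelet.*

(ii) *For Gaussian data, (2) holds with $\Lambda=1$ and an absolute constant.*

(iii) *If $\mu_l=\mu(l/n)$ for a fixed Hölder continuous function $\mu$ from $[0,1]$ into the open mean domain, then (2) holds with $\Lambda=1$ and $C$ depending only on the wavelet, on $V$ and on this function.*

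*Proof.* Write $a=\sum_tE\varepsilon_t^4$ and $b=\sum_t\sigma_t^2\theta_t^2$, and let $a_j$ and $b_j$ be the corresponding sums over $T_j$. Taking $f(x)=(1-x)^2$ for $\hat\theta^2$ and $f(x)=2x-1$ for $\hat\sigma^2$, we have

$$
nE\sup_h|\hat\rho(h)-\rho(h)|\leqslant\Delta_T(\hat\theta^2)+\Delta_T(\hat\sigma^2).\tag{5}
$$

We must bound the right-hand side by $CJ(\sqrt a+\Lambda\sqrt b)$.

Both $\hat\theta_t^2$ and $\hat\sigma_t^2$ are quadratic in the $Z_{kl}$ with $w_{tl}\neq0$. The identity $\hat\theta_t^2=\theta_t^2+2\theta_t\varepsilon_t+\varepsilon_t^2$ and the formula for the variance of a sample variance give

$$
\operatorname{var}\hat\theta_t^2\leqslant2E\varepsilon_t^4+8\sigma_t^2\theta_t^2,\qquad
\operatorname{var}\hat\sigma_t^2=E\varepsilon_t^4-3\sigma_t^4+\frac{2\sigma_t^4}{p-1}\leqslant E\varepsilon_t^4.\tag{6}
$$

For Gaussian data the $(WZ_k)_t$ are themselves independent, so Lemma 2 with $U=T$ and $\lambda=1$ proves (ii).

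In general, Lemma 2 applies on each level with $\lambda\leqslant C$, and bounds (5) by

$$
CJ\sum_j\sqrt{a_j}+C\sum_j\min(J,2^{j/2})\sqrt{b_j}.\tag{7}
$$

Let $\kappa_l=E(Y_l-\mu_l)^4$. Expanding the fourth power, and using $V(\mu_l)^2\leqslant\kappa_l$ and $\sum_lw_{tl}^2=1$, we obtain

$$
\sum_lw_{tl}^4\kappa_l\leqslant E\varepsilon_t^4\leqslant3\Big(\sum_lw_{tl}^2\sqrt{\kappa_l}\Big)^2\leqslant3\sum_lw_{tl}^2\kappa_l .
$$

Summing over $t$ and applying (3) yields

$$
\sum_l\kappa_l\leqslant Ca,\qquad a_j\leqslant C\frac{2^j}{n}a,\qquad\sum_j\sqrt{a_j}\leqslant C\sqrt a.\tag{8}
$$

Also, $\sum_j\min(J^2,2^j)\leqslant CJ^2\{1+\log_+(n/J^2)\}$. The Cauchy–Schwarz inequality applied to the second sum in (7) now proves (i).

For (iii), let $\alpha>0$ be the Hölder exponent, and let $C$ depend also on $\mu$ and $V$. Wavelet rows sum to zero. Hence, on a level $j>j_0$, we have $\theta_t^2\leqslant Cn_t2^{-2\alpha j}$, except for at most $C$ rows that wrap around the boundary, for which $\theta_t^2\leqslant Cn_t$. Since $V\{\mu(\cdot)\}$ is bounded above and away from zero,

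$$
b_{j_0}\leqslant Cn,\qquad b_j\leqslant Cn(2^{-2\alpha j}+2^{-j})\quad(j>j_0),\qquad a\geqslant\sum_t\sigma_t^4\geqslant n/C.
$$

Thus $\sum_j\sqrt{b_j}\leqslant C\sqrt a$, and (7) gives (iii). □

*Remark* 1. Since $x\{1+\log_+(x^{-2})\}^{1/2}\to0$ as $x\to0$, the bound in (i) tends to zero whenever $J=o(\sqrt n)$ and both $E\,\mathrm{ave}(\varepsilon^4)$ and $\mathrm{ave}(\sigma^2\theta^2)$ are bounded. The estimated risk therefore converges under exactly the conditions of Remark 2 of Antoniadis & Sapatinas (2001).

*Remark* 2. In practice $\hat\sigma_t^2$ is replaced by the observable $\tilde\sigma_t^2=\sum_lw_{tl}^2V(Y_l)/(1+v_2)$. This equals $E(\hat\sigma_t^2\mid Y)$: the cross terms vanish by conditional independence, and the diagonal terms are identified by the sufficiency and completeness of $Y_l$. By Jensen's inequality, every case of (2) remains valid after this replacement.

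## 4. The logarithmic factor

### 4·1. *The binomial case*

**Proposition 2.** *Take the Haar wavelet, $j_0=0$, $p=2$ and $n=2^m$ with $m$ even and large. There are binomial observations of index $2$ and a class $\mathscr H=\{0,h\}$ for which the left-hand side of (1) is at least $c(\log n)^{1/2}$ times the expression in square brackets, where $c>0$ is absolute.*

*Proof.* For fixed $n$ and $\mathscr H$, both quantities are continuous in $\mu\in[0,2]^n$. We may therefore use boundary values of $\mu$ and afterwards move them slightly into $(0,2)^n$.

Let $\mu_1=1$. On the block $2^{k-1}<l\leqslant2^k$, for $k=1,\ldots,m$, let $\mu_l=0$ if $k$ is odd and $\mu_l=2$ if $k$ is even. Only $e=Y_1-1$ is random, taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and

$$
\varepsilon_t=w_{t1}e,\qquad\sigma_t^2=\tfrac12w_{t1}^2,\qquad\hat\sigma_t^2=w_{t1}^2(1-e^2).
$$

There are $m+1$ rows with $w_{t1}\ne0$, namely the constant row and the wavelet rows $t_k$ supported on $\{1,\ldots,2^k\}$. Each has $|\theta_tw_{t1}|\leqslant2$. Thus $a\leqslant\frac12$, $b\leqslant2(m+1)$ and $E|\sum_t(\hat\sigma_t^2-\sigma_t^2)|=\frac12$. For a two-point class, the bracket in (1) is consequently at most $C\sqrt m/n$.

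Let $U=\{t_k:k\text{ odd}\}$, and let $h$ equal $0$ on $U$ and $1$ elsewhere. The constant row has $\theta_t^2\geqslant n$ and $\hat\theta_t^2\geqslant n$, so

$$
n\{\hat\rho(0)-\hat\rho(h)\}=\sum_{t\notin U}(\hat\theta_t^2-2\hat\sigma_t^2)\geqslant n-2>0 .
$$

Taking expectations gives $\rho(0)>\rho(h)$, so $\hat h=\tilde h=h$. Moreover,

$$
n\{\hat\rho(h)-\rho(h)\}=2e\sum_{t\in U}\theta_tw_{t1}+(2e^2-1)\sum_{t\in U}w_{t1}^2+(\tfrac12-e^2)\sum_{t\notin U}w_{t1}^2 .
$$

The last two terms together have modulus at most $1$. For $t=t_k\in U$, we have $\theta_tw_{t1}=2^{-k}\sum_{l\leqslant2^{k-1}}\mu_l\geqslant\frac12$. Since $|U|=m/2$ and $E|e|=\frac12$, the left-hand side of (1) is at least $(m/4-1)/n$. □

The covering numbers of this class do not depend on $n$, so no other finite functional of them would rescue (1).

### 4·2. *The remaining four families*

We use three classical results.

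(a) *The little Grothendieck theorem* (Pisier, 2012, Theorem 5.2). For every real matrix $A$ there is a probability $Q$ for which the hypothesis of Lemma 1 holds with $R=(\pi/2)^{1/2}\max_{\|g\|_\infty\leqslant1}\|Ag\|_2$.

(b) *Unconditionality of wavelet bases* (Gripenberg, 1993). The wavelets of § 2·1 form an unconditional basis of $L^q(\mathbb R)$ for $1<q<\infty$. In discrete form,

$$
\|W^{\mathrm T}\mathrm{diag}(g)Wx\|_q\leqslant C_q\|g\|_\infty\|x\|_q .
$$

To pass to this form, apply the multipliers, extended periodically, to $\sum_lx_l\phi^{\mathrm{per}}_{ml}$ cut off outside a sufficiently large fixed interval. The $L^q[0,1]$ norm of such a sum is equivalent to $n^{1/2-1/q}\|x\|_q$. The scaling rows contribute a bounded operator by the support and size bounds of § 2·1.

(c) *The maximal theorem* (Hardy & Littlewood, 1930). If $x_l^*$ is the largest average of $|x|$ over cyclic intervals containing $l$, then $\|x^*\|_3\leqslant C\|x\|_3$.

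**Proposition 3.** *In the setting of § 2, suppose that $\phi$ and $\psi$ are Hölder continuous or are the Haar functions. For Poisson, gamma, negative binomial and generalised hyperbolic secant data, (2) holds with $\Lambda=1$, and hence (1) holds. The constant depends only on the wavelet and, for the last three families, on the shape parameter $r=1/v_2$.*

*Proof.* Lemma 2 on each level, with (6) and (8), gives $\Delta_T(\hat\sigma^2)\leqslant CJ\sqrt a$. For $\hat\theta^2$, use (4) with $X=Y$ and $U=T$, so that $(Ag)_l=2D_l\{W^{\mathrm T}\mathrm{diag}(g)WM\}_l$. By Lemma 1, (a), Hölder's inequality and (b),

$$
\Delta_T(\hat\theta^2)\leqslant CJ\,E\min\big(\|D\|_4\|M\|_4,\ \|D\|_6\|M\|_3\big).\tag{9}
$$

For the last three families $\mu_l^2\leqslant rV(\mu_l)$, whence $EY_l^4\leqslant8(1+r^2)\kappa_l$. The first product in (9) has expectation at most $2(\sum_lEY_l^4)^{1/2}$, and (8) completes the proof for these families.

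For Poisson data, $ED_l^6$ and $EM_l^3$ are at most $C(\mu_l+\mu_l^3)$, and $\mu_l\leqslant\kappa_l$. The second product in (9) thus has expectation at most $C(a+S)^{1/2}$, where $S=\sum_l\mu_l^3$. It remains to prove that $S\leqslant Cb$. Put $x_t=|\theta_t|n_t^{-1/2}$, $B_j=\sum_{t\in T_j}n_tx_t^3$ and $B=\sum_jB_j$. It suffices to show that

$$
S\leqslant3b+CB,\qquad B^2\leqslant CbS.\tag{10}
$$

For the first inequality, let $c_{stu}=\sum_lw_{sl}w_{tl}w_{ul}$. Since $\sigma_t^2=\sum_lw_{tl}^2\mu_l=\sum_s\theta_sc_{stt}$, expanding the cube of $\mu=W^{\mathrm T}\theta$ gives

$$
S=3b-2\sum_t\theta_t^3c_{ttt}+\sum_{s,t,u\ \mathrm{distinct}}\theta_s\theta_t\theta_uc_{stu}.
$$

The middle term has modulus at most $CB$, because $|c_{ttt}|\leqslant Cn_t^{-1/2}$. The last sum vanishes for the Haar basis.

Otherwise, let $\gamma>0$ be a Hölder exponent of $\phi$ and $\psi$, and take distinct $s\in T_i$, $t\in T_j$ and $u\in T_k$ with $i\leqslant j\leqslant k$. By the inner product formula of § 2·1, row $s$ varies by at most $Cn_s^{-1/2}2^{-\gamma(k-i)}$ on $I_u$. Rows $t$ and $u$ are orthogonal, so subtracting a constant from row $s$ does not alter $c_{stu}$. Therefore

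$$
|\theta_s\theta_t\theta_uc_{stu}|\leqslant C2^{-\gamma(k-i)}n_ux_sx_tx_u\leqslant C2^{-\gamma(k-i)}n_u(x_s^3+x_t^3+x_u^3).
$$

A nonzero term requires $I_s$ and $I_t$ to meet $I_u$. For fixed levels, each $u$ admits at most $C$ such pairs $(s,t)$. The sum of $n_u$ over those $I_u$ meeting a given $I_s$ is at most $Cn_s$, and likewise for $I_t$. The three levels thus contribute at most $C2^{-\gamma(k-i)}(B_i+B_j+B_k)$. Each level belongs to at most $3(d+1)$ triples with $k-i=d$, so the total is at most $CB$.

For the second inequality in (10), the Cauchy–Schwarz inequality gives $\theta_t^2\leqslant\sigma_t^2\sum_{l\in I_t}\mu_l$, so that

$$
x_t^2\leqslant C\sigma_t^2\min_{l\in I_t}\mu_l^*\leqslant C\sigma_t^2\sum_lw_{tl}^2\mu_l^* .
$$

Since $B=\sum_t\theta_t^2x_t$, a second application yields

$$
B^2\leqslant Cb\sum_l\mu_l^*\sum_t\theta_t^2w_{tl}^2
=Cb\,E\sum_l\mu_l^*\{W^{\mathrm T}\mathrm{diag}(\xi)W\mu\}_l^2\leqslant CbS,
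$$

where the last step uses Hölder's inequality, (b) with $q=3$, and (c). □
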